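# A Sharp Logarithmic Threshold for Borrowing External Controls That Are Comparable Only on an Unknown Time Window

Claude

*Autonomous unpublished manuscript*

## Abstract

External controls can improve the estimation of a restricted mean survival time difference when their survival curve equals that of the concurrent controls. Gao et al. (2024) select comparable subjects and call for methods that select comparable parts of the curve instead. We determine how small such a part can be. We assume finitely many covariate strata, hazards bounded above and below, and independent censoring. In each stratum, the two control curves agree on a short unknown window and separate linearly away from it, and their hazard ratio outside the window is Lipschitz.

In this model we find the exact local asymptotic minimax risk. With $N$ subjects, the threshold is $\log N/(2I)$ expected events in the window, where $I$ is an explicit Kullback–Leibler divergence. Below the threshold, no estimator improves on the trial-only risk. Above it, a scan estimator is as efficient as if the window were known. Across it, the attainable share of the gain follows a normal distribution function. We also show that agreement at a single unknown time gives the full known-time gain if the hazard difference vanishes there like a positive power.

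## 1 Introduction

Trials with time-to-event endpoints often have few concurrent controls, and historical studies or registries can supply more. These external controls may resemble the trial controls during only part of follow-up. For example, they may have fewer early events and more late ones, so that the two survival curves meet and then separate. Equality of the curves at one known time is already useful, because it constrains the hazards over all earlier times. The analyst, however, will rarely know where the agreement occurs. This raises the question of how long the curves must agree before the data can locate the agreement and use it.

## 2 Related Work

**Data Integration with Non-survival Outcomes.** Efficiency bounds are available when specified conditional distributions are shared between sources (Li and Luedtke, 2023), and when only specified conditional functionals are shared (arXiv:2612.41554). If the bias is unrestricted, a gain at zero bias for a scalar estimand costs risk elsewhere. Bickel (1984) and Armstrong et al. (2025) study this trade-off, and Yao and Yin (2026) treat functional discrepancies in hybrid trials. In our problem an exact equality holds, but the analyst does not know which one.

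**Data Integration with Survival Outcomes.** Huang et al. (2016) use external survival probabilities at a known landmark time. Liu et al. (2026) derive the efficient influence function under a common conditional survival distribution. They also choose source weights separately for each time-specific survival probability.

Our starting point is Gao et al. (2024), who estimate the restricted mean survival time (RMST) difference by borrowing subjects whose conditional curves agree with the trial's at all times. Their discussion observes that this discards partially comparable subjects, and leaves the selection of comparable information open.

**Locating Short Signals.** Our tools come from signal detection.

- Logarithmic run lengths governed by a divergence go back to Erdős and Rényi (1970). Sharp thresholds appear in scan detection (Arias-Castro et al., 2005) and frame synchronization (Chandar et al., 2008).
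- Truncated likelihood ratios and normal transition profiles are familiar from Ingster and Suslina (2003) and from channel coding (Strassen, 1962).
- Our second estimator uses multiscale tests in the manner of Dümbgen and Spokoiny (2001). For curves that touch without crossing, its behavior is related to root-$N$ estimation of the Youden index (Hsieh and Turnbull, 1996).

**Our Contributions.** We show that a detection threshold of this kind determines the first-order efficiency of RMST estimation. All results concern finitely many strata under the regularity conditions of Assumption 1.

First, for short windows with linear separation (Assumption 2), we prove a local minimax lower bound for all estimators, including its exact value across the transition. Second, we attain the bound with an estimator that needs neither the hazards nor the location or length of the window. Its Wald intervals are asymptotically valid uniformly over that model. Third, under a power-law separation condition (Assumption 3), we attain the known-window efficiency bound for longer windows and for tangential contact at a single time.

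To our knowledge, the earlier efficiency results do not cover agreement on a time window of unknown location and vanishing length.

## 3 Methodology

### 3.1 Notation and Assumptions

We observe $N$ independent copies of $O=(X,R,A,Y,\Delta)$. The covariate $X$ takes values in a fixed finite set $\mathcal X$, $R$ indicates trial membership, and $A$ indicates treatment. The follow-up time $Y$ is stopped at $\tau$, and $\Delta$ is the event indicator. The groups $g=1,c,e$ are the treated subjects, the concurrent controls and the external controls. A *control event* is an observed event in group $c$ or $e$.

We omit the stratum index $x$ when working within one stratum. Let $\lambda_g,\Lambda_g,S_g$ be the hazard, cumulative hazard and survival function, and put
$$y_g(t)=P(X=x,\ \text{group }g,\ Y\ge t),\qquad w_x=P(X=x\mid R=1).$$
Under randomization, the RMST difference in the trial population is
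$$\theta=\sum_x w_x\mu(x),\qquad \mu(x)=\int_0^\tau\{S_1(t\mid x)-S_c(t\mid x)\}\,dt .$$

We measure outcome drift by $D=\Lambda_e-\Lambda_c$, which vanishes exactly where the control curves agree. The analyst searches a fixed compact interval $\mathcal T\subset(0,\tau)$. Throughout, $B$ is a fixed constant that the analyst need not know.

**Assumption 1 (Regularity).** Within each stratum and group, the event and censoring times are independent, and $y_g(0)\ge1/B$. On $[0,\tau)$, we have $1/B\le\lambda_g\le B$, and the censoring time has a hazard bounded by $B$.

In particular, every $y_g$ is Lipschitz and bounded away from zero.

**Assumption 2 (A short comparable window).** Each stratum has an interval $W=[a,b]\subset\mathcal T$, at distance at least $1/B$ from the ends of $\mathcal T$, such that:

1. $0\le b-a\le N^{-1/3}$ and $D=0$ on $W$;
2. $|D(t)|\ge \operatorname{dist}(t,W)/B$ for $t\in\mathcal T$;
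3. $\lambda_e/\lambda_c=\rho$ on $\mathcal T\setminus W$, where $\rho$ is a $B$-Lipschitz function on $\mathcal T$.

The windows may differ between strata, and the individual hazards need not be continuous. The case $a=b$ is an ordinary crossing. Letting $t\uparrow a$ in part 2 shows that $|\rho(a)-1|\ge B^{-2}$.

Write $\mathbb P_N$ for the empirical mean. Hats denote plug-in estimates formed from empirical proportions, the Nelson–Aalen estimators $\widehat\Lambda_g$, and $\widehat S_g=\exp(-\widehat\Lambda_g)$. The plug-in estimator of $\theta$, which uses only the trial, is $\widehat\theta^{\rm tr}$.

### 3.2 Efficient Integrative Estimation Assuming Known Windows

We first compute the benchmark. Let $M_g$ be a subject's event counting-process martingale, multiplied by the indicator of stratum $x$ and group $g$. Put $K_g(t)=w_x\int_t^\tau S_g(s)\,ds$. The trial-only influence function and its variance are
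$$\phi=\frac{R\{\mu(X)-\theta\}}{P(R=1)}+\sum_x\int_0^\tau\Big(\frac{K_c}{y_c}dM_c-\frac{K_1}{y_1}dM_1\Big),\qquad V=E\phi^2 .$$
The influence function of $\widehat D(t)$ and its variance are
$$\chi(t)=\int_0^t\Big(\frac{dM_e}{y_e}-\frac{dM_c}{y_c}\Big),\qquad \sigma^2(t)=\int_0^t\Big(\frac{d\Lambda_e}{y_e}+\frac{d\Lambda_c}{y_c}\Big).$$
Define
$$p(t)=\frac{y_e(t)}{y_c(t)+y_e(t)},\qquad \beta(t)=\frac1{\sigma^2(t)}\int_0^t\frac{K_c}{y_c}\,d\Lambda_c,$$
and
$$\psi_x=\beta(a)\chi(a)+\int_a^bK_c\,p\,d\chi,\qquad G_x=\beta(a)^2\sigma^2(a)+\int_a^b\frac{K_c^2\,p}{y_c}\,d\Lambda_c. \tag{1}$$

**Lemma 1.** *Under Assumption 1, consider the model in which $D=0$ on a known interval $[a,b]\subset\mathcal T$ in each stratum. The efficient influence function of $\theta$ is $\phi^{\rm or}=\phi+\sum_x\psi_x$, with variance $V^{\rm or}=V-\sum_xG_x$. The variables $\phi^{\rm or}$ and $\psi_x$, $x\in\mathcal X$, are mutually orthogonal, and $E\psi_x^2=G_x$.*

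This is a standard projection calculation, given in Appendix A.2. The first term of the gain $G_x$ stays positive as the window shrinks to a point.

### 3.3 A Lower Bound for Unknown Windows

Knowing only that the curves cross is of no help, because a small shift of either curve just moves the crossing. A window can be recognized from the sources of its events. A control event inside the window is external with probability close to $p_0$, and one just outside is external with probability close to $p_1$, where
$$p_0=p(a),\qquad p_1=\frac{\rho(a)p_0}{1-p_0+\rho(a)p_0}.$$
Give each control event the log-likelihood ratio
$$\xi=\begin{cases}\log(p_0/p_1),&\text{if it is external},\\ \log\{(1-p_0)/(1-p_1)\},&\text{if it is concurrent}.\end{cases}\tag{2}$$

Let $I$ and $J$ be the first and second moments of $\xi$ when the event is external with probability $p_0$. Thus $I$ is the Kullback–Leibler divergence of Bernoulli$(p_0)$ from Bernoulli$(p_1)$. Under Assumptions 1 and 2, both moments are bounded away from zero and infinity. For a window with $k$ expected control events in the whole sample, define
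$$z(k)=\frac{kI-\frac12\log N}{\{J\log N/(2I)\}^{1/2}}. \tag{3}$$
Let $\Phi$ denote the standard normal distribution function.

**Theorem 1.** *Let $P$ satisfy Assumption 1 and have Lipschitz event hazards. Suppose that in each stratum $D$ has exactly one zero $t_x$ in $\mathcal T$, that this zero is interior, and that $D'(t_x)\ne0$. Evaluate $V$, $G_x$, $I$ and $J$ at $P$ with $W=\{t_x\}$. Let $0\le k_{x,N}=O(\log N)$ satisfy $z(k_{x,N})\to z_x\in[-\infty,\infty]$.*

*Let $\mathcal P_N$ consist of the laws within total variation distance $N^{-1/4}$ of $P$ that satisfy Assumptions 1 and 2 and have at least $k_{x,N}$ expected control events in the window of each stratum $x$. If $B$ is large enough, depending on $P$, then every sequence of estimators satisfies*
$$\lim_{m\to\infty}\liminf_{N\to\infty}\sup_{Q\in\mathcal P_N}E_Q\min\big[m,\ N\{\widehat\theta-\theta(Q)\}^2\big]\ \ge\ V-\sum_x\Phi(z_x)G_x. \tag{4}$$

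If $k_{x,N}\le(1-\eta)\log N/(2I)$ for a fixed $\eta>0$, stratum $x$ contributes no gain. The factor $1/2$ appears because the estimated curves already locate the crossing to within order $N^{-1/2}$, which leaves about $N^{1/2}$ events to search.

The proof, in Appendix A.3, treats these events as an erasure channel. With probability $1-\Phi(z_x)$, they give no usable information about the position of the window.

### 3.4 Selective Borrowing by Scanning Event Sources

The following procedure attains (4).

**Algorithm 1.** Carry out Steps 1 and 2 in each stratum.

*Step 1.* Form
$$\widehat{\mathcal S}=\{t\in\mathcal T:|\widehat D(t)|\le N^{-1/2}\log N\},$$
and let $\tilde t=\inf\widehat{\mathcal S}$. Set $\widehat p_0=\widehat p(\tilde t)$. Let $\widehat p_1$ be the external proportion among control events within $N^{-1/6}$ of $\tilde t$. If either proportion is undefined or lies outside $(0,1)$, set $\widehat F_x=0$ and skip Step 2.

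*Step 2.* Order the control events in $[\inf\widehat{\mathcal S},\sup\widehat{\mathcal S}]$ by time, and score them by (2) using $\widehat p_0,\widehat p_1$. Among runs of at most $(\log N)^2$ consecutive events, find one with the largest total score. If this total exceeds $\frac12\log N+4\log\log N$, set $\widehat F_x=1$ and let $\widehat a_x$ be the first event time in the run. Otherwise set $\widehat F_x=0$.

*Step 3.* Return
$$\widehat\theta^{\rm scan}=\widehat\theta^{\rm tr}+\sum_{x:\widehat F_x=1}\widehat\beta_x(\widehat a_x)\widehat D_x(\widehat a_x).$$

**Theorem 2.**

*(a) Consider any sequence of laws satisfying Assumptions 1 and 2, with $k_x$ expected control events in the window of stratum $x$. Suppose that $V$ and the $G_x$ converge, and that $z(k_x)\to z_x\in[-\infty,\infty]$. Then the $\widehat F_x$ converge in law to independent Bernoulli variables with means $\Phi(z_x)$. Jointly with these, and independently of their limits,*
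$$\frac{N^{1/2}(\widehat\theta^{\rm scan}-\theta)}{(V-\sum_x\widehat F_xG_x)^{1/2}}\ \overset{d}{\to}\ N(0,1). \tag{5}$$
*The same holds with plug-in estimates of $V$ and $G_x$, taking $W=\{\widehat a_x\}$.*

*(b) In the setting of Theorem 1, $\widehat\theta^{\rm scan}$ attains equality in (4), also with $\limsup$ in place of $\liminf$.*

Thus $(1+\eta)\log N/(2I)$ expected comparable events give the entire gain $G_x$, and the transition has a width of order $(\log N)^{1/2}$ events.

Every sequence of laws satisfying Assumptions 1 and 2 has a subsequence covered by (a). Wald intervals based on (5) therefore have asymptotically nominal coverage uniformly over that class. Selection does not distort them because, near the threshold, it depends on only $O(\log N)$ events. The proof is in Appendix A.4.

### 3.5 Longer Windows and Tangential Contact

By Theorem 1, an ordinary crossing at an unknown time gives no gain. The conclusion changes if the hazards also meet at that time.

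**Assumption 3 (Power-law separation).** Each stratum has a fixed $\gamma\ge0$ and an interval $W=[a,b]\subset\mathcal T$, at distance at least $1/B$ from the ends of $\mathcal T$. Writing $d(t)=\operatorname{dist}(t,W)$, we require that:

1. $D=0$ on $W$, and $|D(t)|\ge d(t)^{1+\gamma}/B$ on $\mathcal T$;
2. where $0<d(t)\le1/B$, the difference $\lambda_e-\lambda_c$ has constant sign on each side of $W$, and $d(t)^\gamma/B\le|\lambda_e(t)-\lambda_c(t)|\le B\,d(t)^\gamma$;
3. if $\gamma=0$, then $b-a\ge N^{-1/3}$.

When $\gamma>0$, the window may be a single point, and the curves may either touch or cross.

Place a grid of spacing $\ell_N=(\log N)^2/N$ on $\mathcal T$. Call an interval with grid endpoints *accepted* if it lies in $\widehat{\mathcal S}$ and all grid points $u<v$ in it satisfy
$$|\widehat D(v)-\widehat D(u)|\le \log N\,\{(v-u)/N\}^{1/2}.$$
In each stratum let $[\widehat a,\widehat b]$ be a longest accepted interval, omitting the stratum if there is none. Define
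$$\widehat\theta^{\rm int}=\widehat\theta^{\rm tr}+\sum_x\Big\{\widehat\beta(\widehat a)\widehat D(\widehat a)+\int_{(\widehat a,\widehat b]}\widehat K_c\,\widehat p\,d\widehat D\Big\}.$$

**Theorem 3.** *Along any sequence of laws satisfying Assumptions 1 and 3 with fixed $B$ and fixed exponents $\gamma$,*
$$\widehat\theta^{\rm int}-\theta=\mathbb P_N\phi^{\rm or}+o_P(N^{-1/2}).$$

The estimator uses neither $\gamma$ nor the windows, yet it has the influence function of Lemma 1. The proof is in Appendix A.5.

## 4 A Worked Example

Take one stratum, $\tau=1$, and no censoring before time 1. Let each control group have probability $\pi$. For $a$ in the interior of $\mathcal T$, set
$$\lambda_c(t)=\lambda,\qquad \lambda_e(t)=\lambda(1/2+t/a).$$
Then $D(t)=\lambda t(t-a)/(2a)$, so the curves cross at $a$. Here $p_0=1/2$, $p_1=3/5$ and $I=\frac12\log(25/24)$. Near this law, the threshold is about $24.5\log N$ events.

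As $\lambda\to0$, formula (1) gives
$$G\sim\frac{\lambda a(1-a/2)^2}{2\pi}.$$
If the curves instead agreed throughout $[0,1]$, the same projection would give the gain $\int_0^1K_c^2p\,d\Lambda_c/y_c\sim\lambda/(6\pi)$.

The ratio of these gains tends to $3a(1-a/2)^2$, which is $27/32$ at $a=1/2$ and $8/9$ at $a=2/3$. In this rare-event limit, an unknown window with logarithmically many events can therefore give eight ninths of the gain from complete comparability.

## 5 Discussion

For discrete covariates and separated drift, these results answer the question of Gao et al. (2024) along the time axis. Comparable information can be selected at no first-order cost, and under Assumption 2 we have found exactly how much of it is needed.

There are three limitations. First, the gain relies on exact agreement of the curves on the window. If the hazards agree on a stretch where the curves differ by order $N^{-1/2}$, our assumptions fail and both estimators can have first-order bias. Second, the transition is asymptotic and requires the window to hold far fewer than $N^{1/2}$ events. The constant in Section 4 shows that this can demand very large samples, and we have not studied finite-sample performance. Third, we do not treat continuous covariates, for which the window becomes a band around an unknown surface.

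## Appendix A: Proofs

### A.1 Preliminaries

Constants $c,C>0$ do not depend on $N$. The first lemma collects standard counting-process facts (Andersen et al., 1993, Chapter IV) in a form that allows the law to change with $N$.

**Lemma 2.** *Along any sequence of laws satisfying Assumption 1:*

*(a) We have $\widehat\theta^{\rm tr}-\theta=\mathbb P_N\phi+o_P(N^{-1/2})$ and $\sup_t|\widehat D-D-\mathbb P_N\chi|=o_P(N^{-1/2})$. The estimates $\widehat y_g,\widehat\Lambda_g,\widehat K_g$ have uniform error $O_P(N^{-1/2})$. The plug-in estimates of $V$, $\beta$ and $\sigma^2$ are consistent, the last two uniformly on $\mathcal T$.*

*(b) The process $N^{1/2}(\widehat D-D)$ has supremum norm $O_P(1)$. Its largest oscillation over intervals of length $\eta$ tends to zero in probability as $N\to\infty$ and then $\eta\to0$.*

*(c) With probability tending to one, all grid points $u<v$ satisfy*
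$$|(\widehat D-D)(v)-(\widehat D-D)(u)|\le\tfrac12\log N\,\{(v-u)/N\}^{1/2}.$$

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup|\widehat y_g-y_g|=O_P(N^{-1/2})$. Hence, with probability tending to one, $\widehat\Lambda_g-\Lambda_g$ equals the martingale
$$\int_0^t\frac{\mathbf 1\{\widehat y_g\ge y_g(\tau)/2\}}{\widehat y_g}\,d(\mathbb P_NM_g).$$
Its jumps are at most $C/N$, and its predictable variation over $[u,v]$ is at most $C(v-u)/N$.

A martingale starting at zero, with jumps at most $j$ and predictable variation at most $\nu$, has supremum norm above $s$ with probability at most $2\exp[-s^2/\{2(\nu+js)\}]$ (van de Geer, 1995, Lemma 2.1). Applying this on $[0,\tau]$, and on the cells of a partition of mesh $\eta$, proves (b). Each of the $O(N^2)$ pairs in (c) has failure probability at most $2\exp\{-c(\log N)^2\}$, because $v-u\ge\ell_N$. This proves (c).

Replacing the integrand by $1/y_g$ changes the martingale by one with predictable variation $O_P(N^{-2})$. Lenglart's inequality then gives the expansion of $\widehat\Lambda_g$, and hence that of $\widehat D$. Taylor expansion of $\exp(-\widehat\Lambda_g)$ and $\widehat w_x$ gives the expansion of $\widehat\theta^{\rm tr}$. The remaining claims follow by integration by parts. ∎

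**Lemma 3.** *Let $\zeta_1,\dots,\zeta_r$ be uniformly bounded functions of $O$ that vanish outside disjoint sets of probabilities $k_j/N\to0$. The functions and the law may depend on $N$. Suppose that, conditionally on its set, $\zeta_j$ has mean $I_j+O(N^{-1/3})$ and second moment $J_j+o(1)$, with $I_j,J_j$ bounded away from zero. Suppose also that the corresponding quantities (3) tend to $z_j\in[-\infty,\infty]$.*

*Put $\Xi_j=\sum_i\zeta_j(O_i)$. For any $u_N=\frac12\log N+o(\sqrt{\log N})$, the indicators $\mathbf 1(\Xi_j>u_N)$ converge to independent Bernoulli variables with means $\Phi(z_j)$. They are asymptotically independent of $N^{1/2}\mathbb P_Nf$ for any uniformly bounded, centered vector $f$ whose covariance converges.*

*Proof.* The mean of $\Xi_j$ is $k_j\{I_j+O(N^{-1/3})\}$, and its variance is $k_j\{J_j+o(1)\}$. If $z_j=\pm\infty$, Chebyshev's inequality shows that the indicator converges to the stated constant.

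If $z_j$ is finite, then $k_j\sim\log N/(2I_j)$. Apply the multivariate Lindeberg theorem to these standardized sums together with $N^{1/2}\mathbb P_Nf$. All summands tend uniformly to zero. Two standardized sums have covariance $O(\log N/N)$, because their sets are disjoint. Each has covariance $O\{(\log N/N)^{1/2}\}$ with $N^{1/2}\mathbb P_Nf$. The limits are therefore independent. ∎

The limit in Lemma 3 does not depend on $u_N$. By monotonicity, the indicators for any two such thresholds agree with probability tending to one.

### A.2 Proof of Lemma 1

Multiply the probabilities of $(X,R)$ by $1+\eta f(X,R)$, where $Ef=0$, and multiply the hazards by $1+\eta f_g$. For bounded $f,f_g$, the score at $\eta=0$ is
$$s=f(X,R)+\sum_{x,g}\int f_g\,dM_g. \tag{6}$$
Different martingales are orthogonal, and $E(\int f_g\,dM_g)^2=\int f_g^2y_g\lambda_g\,dt$. Direct differentiation shows that $\theta$ has derivative $E(\phi s)$. The change in $D(t)$ is exactly
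$$\eta\int_0^t(f_e\lambda_e-f_c\lambda_c)\,du=\eta E\{\chi(t)s\}.$$
Thus a score preserves the constraints exactly when it is orthogonal to $\chi(t)$ for all $t\in W$, in every stratum. Scores for censoring and treatment assignment are orthogonal to (6) and affect neither $\theta$ nor $D$.

The process $\chi$ has orthogonal increments, and $E\{\phi\chi(t)\}=-\int_0^tK_c\,d\Lambda_c/y_c$. On $W$ we have $d\sigma^2=d\Lambda_c/(p\,y_c)$. It follows that $-\psi_x$ is the projection of $\phi$ on the closed span of $\{\chi(t):t\in W\}$, and that its variance is $G_x$.

These spans are orthogonal across strata. The residual $\phi^{\rm or}$ is a score of the form (6) that preserves the constraints, so it is the efficient influence function. ∎

### A.3 Proof of Theorem 1

In this proof, $E$ denotes expectation under $P$ or $P^N$.

**Step 1: A family of laws with windows.** Define the orthonormal scores
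$$e_0=\phi^{\rm or}/\sqrt{V^{\rm or}},\qquad e_x=\chi_x(t_x)/\sigma_x(t_x).$$
Fix $H>0$. Let $h=(h_0,(h_x)_{x\in\mathcal X})$ have coordinates in $[-H,H]$, and put
$$s_h=h_0e_0+\sum_xh_xe_x,\qquad \vartheta(h)=E(\phi s_h)=\sqrt{V^{\rm or}}\,h_0-\sum_x\sqrt{G_x}\,h_x.$$

The score $s_h$ has the form (6), and its functions $f_g$ are Lipschitz apart from a jump at $t_x$. Remove the jump by linear interpolation over $t_x\pm N^{-1/4}$. Then perturb $P$ as in Appendix A.2 with $\eta=N^{-1/2}$. At the point
$$a=t_x-\frac{\sigma_x(t_x)h_x}{D'(t_x)\sqrt N},$$
the perturbed drift is
$$D(a)+N^{-1/2}\{\sigma_x(t_x)h_x+o(1)\}=o(N^{-1/2}).$$
Multiply the external hazard by a constant $1+o(N^{-1/2})$ to make the drift at $a$ exactly zero.

Choose $b$ so that $W=[a,b]$ has $k_{x,N}+1$ expected control events under $P^N$. This window depends on $h$ only through $h_x$, and its length is $O(\log N/N)$. On $W$, replace both control hazards by the pooled hazard of $P$,
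$$\bar\lambda=\frac{y_c\lambda_c+y_e\lambda_e}{y_c+y_e}.$$
Call the resulting law $P_h$.

For large $B$ and $N$, every $P_h$ belongs to $\mathcal P_N$:

- Its drift vanishes on $W$, and its hazards and group probabilities satisfy Assumption 1.
- Outside $W$, the derivative of the drift has changed by $O(N^{-1/2})$, and so has the drift itself. Since $D$ has a single simple zero, part 2 of Assumption 2 holds.
- The Lipschitz constant of $\rho$ has increased by $O(N^{-1/4})$.
- The expected count in $W$ is $(k_{x,N}+1)\{1+O(N^{-1/2})\}\ge k_{x,N}$.
- Its total variation distance from $P$ is $O(N^{-1/2})$.

Moreover, $N^{1/2}\{\theta(P_h)-\theta(P)\}\to\vartheta(h)$ uniformly in $h$.

**Step 2: Factoring the likelihood.** Let $l_x(O)=\bar\lambda(Y)/\lambda_g(Y)$ if $O$ is a control event from group $g$ in the window of stratum $x$, and let $l_x(O)=1$ otherwise. This factor leaves the pooled density of event times unchanged. It changes only the probability that an event is external, from $p_1+O(N^{-1/2})$ to $p_0+O(N^{-1/2})$.

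The hazard enters an observation's likelihood through $\lambda_g(Y)^\Delta e^{-\Lambda_g(Y)}$. Expanding this expression gives
$$\frac{dP_h}{dP}=\Big(1+\frac{s_h+r_{N,h}}{\sqrt N}\Big)\prod_xl_x,\qquad \sup_hE r_{N,h}^2\to0.$$
Here we used that the window changes cumulative hazards by only $O(\log N/N)$.

Let $U_x$ be the set of control events in stratum $x$ with $|Y-t_x|\le CN^{-1/2}$, where $C$ is large enough to cover every window. Let $U_0$ be the complement of $\bigcup_xU_x$. Define
$$\tilde s_h=\{s_h-E(s_h\mid U_0)\}\mathbf 1_{U_0},\qquad \frac{d\tilde P_h}{dP}=\Big(1+\frac{\tilde s_h}{\sqrt N}\Big)\prod_xl_x.$$
This is a probability density bounded away from zero. Its $L_2(P)$ distance from $dP_h/dP$ is $o(N^{-1/2})$, so the squared Hellinger distance is $o(1/N)$. Hence the total variation distance between $P_h^N$ and $\tilde P_h^N$ tends to zero uniformly in $h$.

The likelihood ratio of $\tilde P_h^N$ is $Z_h\prod_xL_x(h_x)$, where
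$$Z_h=\prod_i\{1+N^{-1/2}\tilde s_h(O_i)\},\qquad L_x(h_x)=\prod_il_x(O_i).$$
We will repeatedly use the following property.

$(*)$ Conditionally on which of the sets $U_0,U_x$ contains each observation, the processes $Z$ and $L_x$, $x\in\mathcal X$, are independent under $P^N$. Each has conditional mean one at every parameter value.

The Hellinger bound for product measures also gives $E|Z_h-Z_{h'}|\le C|h-h'|$.

Let $T_N$ be $N^{1/2}\{\widehat\theta-\theta(P)\}$ clipped to the range of $\vartheta$, and put $\mathcal L_h=\{T_N-\vartheta(h)\}^2$. This loss is bounded and Lipschitz in $h$, uniformly in the data. If $m$ exceeds the squared length of that range, the supremum in (4) is at least
$$\int E\Big\{\mathcal L_hZ_h\prod_xL_x(h_x)\Big\}\,\Pi(dh)-o(1), \tag{7}$$
where $\Pi$ is the uniform distribution on the cube.

**Step 3: Moderate likelihood ratios average out.** Write $L_x=L_x^-+L_x^+$, where
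$$L_x^-=L_x\,\mathbf 1\{L_x\le\sqrt N/(\log N)^2\},$$
and put $q_x=1-\Phi(z_x)$. We claim that, for every fixed interval $\mathcal J\subset[-H,H]$,
$$E\Big[\int_{\mathcal J}\{L_x^-(u)-q_x\}\,du\Big]^2\to0. \tag{8}$$

The expectation $EL_x^-(u)$ is the probability that $\log L_x(u)\le\frac12\log N-2\log\log N$ when $P$ is tilted by $l_x$. Lemma 3, applied to $\log l_x$, shows that it tends to $q_x$.

For fixed $u\ne v$, the two windows are eventually disjoint. Tilting by both factors and applying Lemma 3 gives
$$E\{L_x^-(u)L_x^-(v)\}\to q_x^2.$$
This expectation is at most one whenever the windows are disjoint, so dominated convergence applies to all such pairs.

The pairs $(u,v)$ with overlapping windows have Lebesgue measure $O(\log N/\sqrt N)$. For these pairs, the expectation is at most $\sqrt N/(\log N)^2$. Their total contribution is therefore $O(1/\log N)$. Expanding the square proves (8).

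We can now replace each $L_x$ in (7) by $q_x+L_x^+$ at a cost of $o(1)$. Do this one stratum at a time. At each stage, the factors for the other strata are nonnegative and have conditional mean at most two in $(*)$.

Partition the range of $h_x$ into intervals of length at most $\eta$. On each interval, freeze $h_x$ in $\mathcal L_hZ_h$. By $(*)$ and the two Lipschitz bounds, this changes the integral by at most $C\eta$, both before and after the replacement. With $h_x$ frozen, boundedness of the loss and $(*)$ bound the cost of the replacement by
$$C\sum_{\mathcal J}E\Big|\int_{\mathcal J}\{L_x^-(u)-q_x\}\,du\Big|.$$
This tends to zero by (8). Letting $\eta\to0$ shows that (7) equals
$$\sum_{\mathcal A\subset\mathcal X}\Big(\prod_{x\notin\mathcal A}q_x\Big)\int E\Big\{\mathcal L_hZ_h\prod_{x\in\mathcal A}L_x^+(h_x)\Big\}\,\Pi(dh)+o(1). \tag{9}$$

**Step 4: Reduction to Gaussian risks.** Fix $\mathcal A$ and the coordinates $h_x$, $x\in\mathcal A$. By Lemma 3, the measure $\prod_{x\in\mathcal A}L_x^+\,dP^N$ has total mass tending to $\prod_{x\in\mathcal A}(1-q_x)$. We may discard terms for which this limit is zero. Otherwise, normalize the measure to a probability $Q_N$.

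Under $Q_N$, only $O_P(\sqrt N)$ observations lie outside $U_0$. Indeed, $Q_N$ is bounded by a constant times $\prod_{x\in\mathcal A}L_x\,dP^N$, under which their number is binomial with mean $O(\sqrt N)$. Given the sets containing each observation, those in $U_0$ are independent with law $P(\cdot\mid U_0)$.

Thus $Z_h\,dQ_N$ is a probability measure. Taylor expansion and the central limit theorem give, under $Q_N$,
$$\log Z_h=h^\top\Upsilon_N-\tfrac12|h|^2+o_P(1),$$
where $\Upsilon_N$ converges to a standard normal vector.

The limit inferior of the Bayes risk is therefore at least the Bayes risk for one normal observation with mean $h$ and identity covariance. To see this, pass to a subsequence attaining the limit inferior along which $(T_N,\Upsilon_N)$ converges. By Le Cam's third lemma, $T_N$ converges in law under every $h$. Its limit laws are those of a single randomized estimator in the normal experiment (van der Vaart, 1998, Theorems 9.3 and 9.4). The risks converge because the loss is bounded and continuous.

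Let $r_H$ be the Bayes risk for a unit-variance normal mean with the uniform prior on $[-H,H]$. Then $r_H\to1$ as $H\to\infty$. The unknown coordinates of $h$ are independent a posteriori, so the Gaussian Bayes risk for $\vartheta(h)$ is
$$r_H\Big(V^{\rm or}+\sum_{x\notin\mathcal A}G_x\Big).$$

Apply Fatou's lemma to the coordinates that were fixed, and sum over $\mathcal A$ in (9). The limit inferior is at least
$$r_H\Big(V^{\rm or}+\sum_xq_xG_x\Big)=r_H\Big\{V-\sum_x\Phi(z_x)G_x\Big\}.$$
Letting $m\to\infty$ and then $H\to\infty$ proves (4). ∎

### A.4 Proof of Theorem 2

Work in one stratum, and put $n_0=\lfloor(\log N)^2\rfloor$.

**Step 1: Estimating the scores.** By Lemma 2(b) and Assumption 2, with probability tending to one,
$$W\subset\widehat{\mathcal S}\subset U:=\{t:\operatorname{dist}(t,W)\le2BN^{-1/2}\log N\}.$$
Hence $\tilde t-a=O_P(N^{-1/3})$ and $\widehat p_0-p_0=O_P(N^{-1/3})$.

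The interval used for $\widehat p_1$ carries event probability of order $N^{-1/6}$. The window accounts for a fraction $O(N^{-1/6})$ of this probability. Elsewhere in the interval, an event is external with probability $p_1+O(N^{-1/6})$. Empirical subdistribution functions have uniform error $O_P(N^{-1/2})$, so $\widehat p_1-p_1=O_P(N^{-1/6})$.

Replacing the estimated scores by (2) therefore changes all run totals by $O_P(n_0N^{-1/6})=o_P(1)$, uniformly. We use (2) from now on.

**Step 2: A selected run is close to the window.** Condition on the times of the control events. Their sources are independent. An event is external with probability $p_1+O(N^{-1/3})$ in $U\setminus W$, and with probability $p_0+O(N^{-1/3})$ in $W$. Thus $Ee^{\xi}\le1+CN^{-1/3}$ in the first case, and $Ee^{-\xi}\le1+CN^{-1/3}$ in the second.

For any fixed run of at most $n_0$ events and large $N$, Markov's inequality gives
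$$\begin{aligned}P(\text{total}>s)&\le2e^{-s}&&\text{if its events lie in }U\setminus W,\\ P(\text{total}<-s)&\le2e^{-s}&&\text{if its events lie in }W.\end{aligned}\tag{10}$$
There are $O_P\{\sqrt N(\log N)^3\}$ runs of the first kind. By a union bound, with probability tending to one none has a total above $\frac12\log N+4\log\log N-1$. A selected run must then contain an event in $W$.

With probability tending to one, more than $n_0$ control events occur in $[a-N^{-2/3},a)$. Consequently, when $\widehat F=1$, we have $\widehat a\in[a-N^{-2/3},b]$ and $|D(\widehat a)|\le BN^{-2/3}$. Lemma 2 now gives
$$\widehat F\,\widehat\beta(\widehat a)\widehat D(\widehat a)=\widehat F\,\mathbb P_N\psi_x+o_P(N^{-1/2}), \tag{11}$$
since the integral in the definition of $\psi_x$ has variance $O(N^{-1/3})$.

**Step 3: The probability of selection.** Let $\Xi$ be the total score of the events in $W$. We show that
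$$P\big[\widehat F=\mathbf 1\{\Xi>\tfrac12\log N\}\big]\to1. \tag{12}$$
By passing to subsequences, it suffices to treat two cases.

Suppose first that $k_x>n_0/2$. With probability tending to one, $W$ contains at least $\lfloor n_0/4\rfloor$ events. The first $\lfloor n_0/4\rfloor$ have total $\{I+o_P(1)\}n_0/4$, so $\widehat F\to1$ in probability. Here $z_x=\infty$, and Lemma 3 gives (12).

Suppose next that $k_x\le n_0/2$. With probability tending to one, $W$ contains at most $n_0$ events. If it contains none, both indicators in (12) vanish by Step 2. Otherwise its events form an eligible run with total $\Xi$.

Every other run meeting $W$ is obtained from this one by extending or trimming each end. Each of these four operations involves at most $n_0$ possible runs. By (10), with probability tending to one, none increases the total by more than $3\log\log N$. The largest total among runs meeting $W$ therefore lies between $\Xi$ and $\Xi+12\log\log N$. Step 2 and the remark after Lemma 3 give (12).

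**Step 4: The limit law.** By (11) and Lemma 2(a),
$$N^{1/2}(\widehat\theta^{\rm scan}-\theta)=N^{1/2}\mathbb P_N\phi^{\rm or}-\sum_x(1-\widehat F_x)N^{1/2}\mathbb P_N\psi_x+o_P(1).$$
By Lemma 1 and the Lindeberg theorem, the normalized means converge to independent normal variables with variances $V^{\rm or}$ and $G_x$. By (12) and Lemma 3, the $\widehat F_x$ have the stated limits, independently of these normal variables.

The treated arm keeps $V^{\rm or}$ bounded away from zero, so (5) follows. Lemma 2(a) and Step 2 justify the plug-in variances. This proves (a).

For (b), take any sequence of laws in $\mathcal P_N$. Each hazard is an event subdensity divided by $y_g$, so it is within $O(N^{-1/4})$ of the corresponding hazard of $P$ in $L_1$. Hence the windows lie within $O(N^{-1/4})$ of $t_x$, and $V$ and $G_x$ converge to their values at $P$.

Outside the window, the hazard ratios under the two laws also have $L_1$ distance $O(N^{-1/4})$. Both are Lipschitz, so their values at $a$ differ by $O(N^{-1/8})$. Thus $I$ and $J$ are within $O(N^{-1/8})$ of their values at $P$.

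Since $k_x\ge k_{x,N}$, every limit point of $z(k_x)$ is at least the $z_x$ of Theorem 1. By (a), every limit law of the normalized error has second moment at most the right side of (4). The truncated loss is bounded and continuous, so the maximal risk has limit superior at most that value. Theorem 1 gives equality. ∎

### A.5 Proof of Theorem 3

Work in one stratum. With probability tending to one, the bound in Lemma 2(c) holds and $\sup|\widehat D-D|\le\frac12N^{-1/2}\log N$. We argue on this event. Part 1 of Assumption 3 then places $\widehat{\mathcal S}$ within $1/B$ of $W$ for large $N$.

Put $r=\ell_N^{1/(2\gamma+1)}$. Then
$$r\ge\ell_N,\qquad r^{\gamma+1/2}=N^{-1/2}\log N,\qquad r^{1+\gamma}=o(N^{-1/2}).$$

**Step 1: A long interval is accepted.** Suppose that $\gamma>0$. For $u<v$ in $[a-cr,b+cr]$,
$$|D(v)-D(u)|\le B(cr)^\gamma\min(v-u,2cr)\le\sqrt2\,Bc^{\gamma+1/2}\log N\,\{(v-u)/N\}^{1/2}.$$
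Also, $D=o(N^{-1/2})$ on this interval. For a sufficiently small fixed $c$, its grid points therefore span an accepted interval. Since $\ell_N=o(r)$, we obtain $\widehat b-\widehat a\ge b-a+cr$.

If $\gamma=0$, the grid points of $W$ span an accepted interval. Thus $\widehat b-\widehat a\ge b-a-2\ell_N$, and $(\widehat b-\widehat a)/r\to\infty$.

**Step 2: The selected interval cannot extend far.** Let $u<\widehat b$ be a grid point of the selected interval with $u\ge b$. Write $s=\widehat b-u$ and $d=\widehat b-b$. The constant sign and lower bound in Assumption 3 give
$$|D(\widehat b)-D(u)|\ge\frac1B\int_{d-s}^dt^\gamma\,dt\ge\frac{s\,d^\gamma}{B(1+\gamma)}.$$
Acceptance and Lemma 2(c) bound the left side by $\frac32r^{\gamma+1/2}\sqrt s$. Therefore
$$\sqrt s\,d^\gamma\le Cr^{\gamma+1/2}. \tag{13}$$

If $\widehat a\ge b$, take $u=\widehat a$. For $\gamma>0$, Step 1 gives $s\ge cr$, and (13) gives $d\le Cr$. For $\gamma=0$, Step 1 contradicts (13), so this case cannot occur.

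If $\widehat a<b$, then either $\widehat b-b\le2\ell_N$, or we can take $u$ to be the first grid point at or after $b$. In the latter case $s\ge d/2$, and (13) again gives $d\le Cr$.

Hence $\widehat b\le b+Cr$. By symmetry, $\widehat a\ge a-Cr$. Together with the length bounds of Step 1, these imply
$$|\widehat a-a|+|\widehat b-b|\le Cr.$$

**Step 3: Linearization.** The drift vanishes on $W$, and its total variation on $[a-Cr,b+Cr]$ is $O(r^{1+\gamma})=o(N^{-1/2})$. We may therefore replace $\widehat D$ by $\widehat D-D$ in $\widehat\theta^{\rm int}$.

The function $\widehat K_c\widehat p-K_cp$ tends uniformly to zero in probability and has total variation $O_P(1)$. Its integral against $N^{1/2}(\widehat D-D)$ is $o_P(1)$, uniformly in the endpoints. To see this, use Lemma 2(b) to approximate the integrator uniformly by a step function on a fixed partition. The integral against the step function tends to zero. Integration by parts bounds the remainder by $O_P(1)$ times the approximation error, which can be made arbitrarily small.

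Finally, $\widehat\beta$ is uniformly consistent, and $\beta$ and $K_cp$ are Lipschitz on $\mathcal T$. Lemma 2(b) and integration by parts allow us to replace $\widehat a,\widehat b$ by $a,b$. By Lemma 2(a), the correction in stratum $x$ equals $\mathbb P_N\psi_x+o_P(N^{-1/2})$. Summing over strata and adding the expansion of $\widehat\theta^{\rm tr}$ proves the theorem. ∎
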